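# Multiplicative Weights in Periodic Zero-Sum Games Approximate Every Diffeomorphism That Volume and Orientation Allow

Claude

*Autonomous unpublished manuscript*

## Abstract

When a zero-sum game varies periodically and its Nash equilibrium moves, learning can resonate with the game. We ask what else it can do. The *period map* sends the players' scores at the start of a period to their scores at its end. For every game size from $2\times2$ on, we determine which smooth embeddings are limits of period maps on compact sets, with no bound on the period. The answer depends only on the Jacobian determinant $J$. Continuous-time regularized learning gives exactly the embeddings with $J=1$. For payoffs in $[-1,1]$ and any fixed step size at most $1/8$, multiplicative weights gives those with $J\ge1$, and its extra-gradient variant those with $0<J\le1$. The optimistic variant, with a zero-payoff round closing each period, gives all those with $J>0$. An arbitrarily small motion of the equilibrium suffices. We also prove a local version for weak perturbations of any nonconstant game with a fully mixed equilibrium. In particular, extra-gradient learning with a small step size has robust strange attractors in periodic games arbitrarily close to Rock-Paper-Scissors.

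## Introduction

Learning in a fixed zero-sum game with a unique, fully mixed equilibrium is strongly constrained. Continuous-time Follow the Regularized Leader (FTRL) is recurrent (Mertikopoulos, Papadimitriou, and Piliouras 2018). The multiplicative weights update (MWU) drifts to the boundary (Bailey and Piliouras 2018). Its optimistic and extra-gradient variants, OMWU and Extra-MWU, converge for small step sizes (Daskalakis and Panageas 2019; Mertikopoulos et al. 2019). Two quantities explain these results: the distance from the equilibrium, and volume in the space of scores (Cheung and Piliouras 2019, 2020).

Part of this picture survives in periodic games with a common fully mixed equilibrium. FTRL stays recurrent (Fiez et al. 2021). If that equilibrium is unique, Extra-MWU still converges, although OMWU may diverge (Feng et al. 2024).

Much less is known when the equilibrium moves. Fujimoto, Ariu, and Abe (2024) showed that gradient descent-ascent diverges when it synchronizes with the game. Their theorems concern linear dynamics in $2\times2$ games without the boundary constraint, and they ask what happens for optimistic and extra-gradient algorithms. In the experiments of Feng et al. (2024), Extra-MWU converged to a cycle with the period of the game, and OMWU went to the boundary.

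We characterize the limits of period maps for all four algorithms (Theorem 1). Once the equilibrium may move at all, and the period is unrestricted, the distance from the equilibrium imposes no constraint. Only orientation and the direction of volume change remain, and for OMWU only orientation. The games in this construction have small payoffs that change sign. We therefore also treat games that stay close to a given nonconstant game with a fully mixed equilibrium (Theorem 2). There, replicator dynamics, MWU and Extra-MWU reproduce every embedding with an admissible constant Jacobian, in a small neighborhood of the equilibrium and for small step sizes. It follows that neither experimental pattern above holds in general (Corollary 1).

The closest universality result in games is that of Andrade, Frongillo, and Piliouras (2021). They approximate arbitrary flows by replicator dynamics in general-sum games whose size grows with the accuracy. Here the game is zero-sum at every moment and its size is fixed. Second-order effects of oscillating payoffs were studied by Allahverdyan and Hu (2009).

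Our tools come from geometric control (Jurdjevic and Kupka 1981; Agrachev and Caponigro 2009). Generating volume-preserving maps by shears is an idea of Andersén (1990), and universality after rescaling follows Gelfreich and Turaev (2010) and Turaev (2015). The new steps are to extract arbitrary shears from zero-sum payoffs, and to turn an algorithm's discretization error into an arbitrary Jacobian on one side of $1$.

## Setting

### Periodic Games

Players X and Y have $m\ge2$ and $n\ge2$ actions. Under mixed strategies $x$ and $y$, Y pays $x^{\mathsf T}Uy$ to X. We write $|U|=\max_{ij}|u_{ij}|$ and $d=m+n-2$.

**Definition 1 (Periodic game).** A periodic game is a piecewise smooth periodic function $U(t)$ in continuous time, or a repeated list $U_0,\dots,U_{P-1}$ in discrete time. All its matrices satisfy $|U|\le1$.

### Learning Algorithms

The state is the vector of scores $z=(p,q)\in\mathbb R^{m-1}\times\mathbb R^{n-1}=\mathbb R^d$, measured relative to each player's last action. X plays
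$$x(p)=\arg\max_x\,[(p,0)\cdot x-h_{\mathsf X}(x)],$$
where the regularizer $h_{\mathsf X}$ is continuous and strongly convex on the simplex. Y plays $y(q)$, defined likewise. For the entropic regularizer, $p_i=\log(x_i/x_m)$, so scores are coordinates on the fully mixed profiles.

Let $Q(z)=(x_1,\dots,x_{m-1},y_1,\dots,y_{n-1})$. This map is Lipschitz. The payoffs relative to the last actions form the vector field
$$Z_U(z)=A_UQ(z)+v_U,\qquad A_U=\begin{pmatrix}0&B_U\\-B_U^{\mathsf T}&0\end{pmatrix}.\tag{1}$$
Here $(B_U)_{ij}=u_{ij}-u_{in}-u_{mj}+u_{mn}$ and $v_U=((u_{in}-u_{mn})_{i<m},(u_{mn}-u_{mj})_{j<n})$. Every pair $(B,v)$ comes from some $U$. We study
$$\begin{aligned}
\text{FTRL:}&\quad \dot z=Z_{U(t)}(z),\\
\text{MWU:}&\quad z_{t+1}=z_t+\eta Z_{U_t}(z_t),\\
\text{Extra-MWU:}&\quad z_{t+1}=z_t+\eta Z_{U_t}\big(z_t+\eta Z_{U_t}(z_t)\big),\\
\text{OMWU:}&\quad z_{t+1}=z_t+2\eta Z_{U_t}(z_t)-\eta Z_{U_{t-1}}(z_{t-1}).
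\end{aligned}$$

FTRL may use any regularizer. The entropic one gives replicator dynamics, and the Euclidean one gives gradient descent-ascent with the boundary constraint. The three discrete algorithms use the entropic regularizer and a fixed step size $0<\eta\le1/8$.

The *period map* $\Phi:\mathbb R^d\to\mathbb R^d$ sends the initial scores to the scores after one period. For OMWU we consider only games that end with a *rest round*, $U_{P-1}=0$. This clears the memory, so $\Phi$ is well defined. Concatenating periods composes period maps.

### Jacobian of Learning

We associate a set $I$ with each algorithm.

| Algorithm | FTRL | MWU | Extra-MWU | OMWU |
|---|---|---|---|---|
| $I$ | $\{1\}$ | $[1,\infty)$ | $(0,1]$ | $(0,\infty)$ |

**Lemma 1 (Volume and orientation).** Every period map is an orientation-preserving, locally bi-Lipschitz homeomorphism of $\mathbb R^d$, and $\det D\Phi\in I$ almost everywhere. For the entropic regularizer it is a smooth diffeomorphism.

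The volume statements for FTRL and MWU are known from the works cited above. Appendix A proves all four cases.

## Example: Back-and-Forth Game

The following game isolates the effect of discrete time.

**Example 1 (Back-and-forth game).** Fix a fully mixed profile $(x^*,y^*)$. It is an equilibrium of every real multiple of
$$U^\circ=(e_1-x_1^*\mathbf 1)(e_1-y_1^*\mathbf 1)^{\mathsf T}.$$
Given a pattern $c=(c_0,\dots,c_{P-1})$ with zero sum and a small $h>0$, let $U_t=(h/\eta)c_tU^\circ$.

### Analysis of the Period Map

Put $Z=Z_{U^\circ}=(y_1-y_1^*)\partial_{p_1}-(x_1-x_1^*)\partial_{q_1}$ and $W=(DZ)Z$. Direct differentiation gives
$$\operatorname{div}W=-2\rho,\qquad \rho=x_1(1-x_1)y_1(1-y_1).\tag{2}$$

Each discrete algorithm has $\Phi(z)=z+h\sum_tc_tZ(w_t)$, with evaluation points $w_t=z+hk_tZ(z)+O(h^2)$. For MWU, $k_t=\sum_{s<t}c_s$. Extra-MWU adds $c_t$ to this sum, and OMWU adds $c_{t-1}$. Hence, on compact sets and with all derivatives,
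$$\Phi=\mathrm{id}+\gamma h^2W+O(h^3),\qquad\gamma=\sum_tc_tk_t.\tag{3}$$

| Algorithm | Pattern $c$ | $\gamma$ | Volume |
|---|---|---|---|
| MWU | $(1,-1)$ | $-1$ | expands |
| Extra-MWU | $(1,-1)$ | $1$ | contracts |
| OMWU | $(1,-1,0)$ | $-2$ | expands |
| OMWU | $(1,1,1,0,-1,-1,-1,0)$ | $1$ | contracts |

### Interpretation

Extra-MWU predicts with the current game, so its correction always has the same sign. OMWU predicts with the previous game, so the pattern decides the sign. The next section shows that a moving equilibrium can redistribute these volume changes arbitrarily over the score space.

## Theory on Games with a Moving Equilibrium

A *target* is a smooth embedding $\Psi:\Omega\to\mathbb R^d$ of a cube $\Omega=(-R,R)^d$, where $0<R\le\infty$. Every smooth diffeomorphism of the score space is a target. We write $\|\cdot\|_{K,r}$ for the $C^r$ norm on a compact set $K$. *Smooth convergence* means convergence in all these norms. Full proofs are in Appendix C.

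### Characterization of Period Maps

**Theorem 1 (Limits of period maps).** Fix $m,n\ge2$, one of the four algorithms as specified above, and a nonempty open set $\mathcal O$ of fully mixed profiles. For a target $\Psi$, the following are equivalent.

- (a) $\det D\Psi(z)\in I$ for all $z\in\Omega$.
- (b) $\Psi$ is a locally uniform limit of period maps of $m\times n$ periodic games.
- (c) $\Psi$ is such a limit for games that have an equilibrium in $\mathcal O$ at every time.

For the entropic regularizer, the convergence in (c) can be made smooth.

*Proof sketch.* Necessity follows from Lemma 1. For sufficiency, consider the cone of velocity fields that period maps can imitate. Games with an equilibrium in $\mathcal O$ span all games, so the cone contains every $\pm Z_U$ and its translates. Differences of translates move only one player, and their brackets generate all divergence-free fields. Example 1 supplies one more field, whose divergence has a fixed sign. Conjugating it by volume-preserving maps and averaging produces every divergence of that sign. ∎

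The set $\mathcal O$ may be arbitrarily small. It cannot be replaced by a point, since FTRL then has a conserved quantity (Fiez et al. 2021).

Two cases illustrate the scope. First, the time-one map of replicator dynamics in any *general-sum* $m\times n$ game preserves volume in scores. All four algorithms therefore approximate it in zero-sum games of the same size. Second, gradient descent-ascent moves strategies rigidly while they stay in the interior. With the boundary constraint, its period maps approximate every target with Jacobian $1$.

### Weak Perturbations of a Fixed Game

We now keep the payoff matrix itself nearly constant.

**Theorem 2 (Weak periodic variation).** Let $\bar U$ be a nonconstant matrix with $|\bar U|<1$ and a fully mixed equilibrium with entropic scores $z^*$. Consider replicator dynamics, MWU or Extra-MWU. Let $\Psi$ be a target whose Jacobian determinant is a constant in $I$. Fix $\varepsilon,\delta>0$, a compact $K\subset\Omega$, and an integer $r\ge0$.

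Then, for every sufficiently small $\eta$ in the discrete cases, there are a scale $\lambda\in(0,\delta)$ and a periodic game with $|U-\bar U|\le\varepsilon$ at all times such that
$$\big\|\lambda^{-1}\big(\Phi(z^*+\lambda\,\cdot)-z^*\big)-\Psi\big\|_{K,r}<\delta.$$

*Proof sketch.* The linearized dynamics are rotations, so weak forcing can accumulate. We find weak schedules that return $z^*$ to itself with any prescribed derivative of determinant $1$. One of them has derivative equal to the identity and a nonzero quadratic term. Repeating it about $1/\lambda$ times gives a quadratic flow at scale $\lambda$. Affine maps and this flow generate all volume-preserving targets. The discretization error adds a uniform contraction or expansion. ∎

### Long-Run Behavior

Approximating a map controls only finitely many periods. Hyperbolic invariant sets, however, survive approximation and describe all future periods.

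**Corollary 1 (Longer cycles and strange attractors).** Consider either Extra-MWU or OMWU with the games of Theorem 1(c), or Extra-MWU with the games and small step sizes of Theorem 2.

1. If $m=n=2$, then for every $k$ some period map has an attracting cycle of minimal period $k$. Some period map also has a horseshoe.
2. If $m+n\ge5$, some period map has a uniformly hyperbolic strange attractor. Almost no orbit in its open basin converges to a periodic orbit.

These properties persist under small changes of the payoff matrices, keeping the final rest round for OMWU.

In particular, the second statement applies to Extra-MWU near Rock-Paper-Scissors, scaled so that $|\bar U|<1$. When $m=n$, persistence also lets us give two rounds unique and different equilibria. So without a common equilibrium, Extra-MWU need not lock to the period of the game, and OMWU need not approach the boundary.

## Conclusion

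We determined which smooth embeddings are limits of period maps for FTRL and three multiplicative weights algorithms. Volume and orientation are the only obstructions, even when the equilibrium barely moves. For replicator dynamics, MWU and Extra-MWU, a local form of this freedom remains under weak variation of the payoffs and small step sizes.

Our proofs give no bound on the period, prescribe the state only at the ends of periods, and do not describe typical games. In Theorem 2, the scale and the admissible step size depend on the target. Natural next questions are how the required period grows with the accuracy, and which constraints return when the period is short.

## Appendix A. Proof of Lemma 1

For FTRL, the field (1) is Lipschitz. Its $p$-component does not depend on $p$, nor its $q$-component on $q$, so it is divergence-free. Its flow is bi-Lipschitz and preserves volume and orientation.

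Now take the entropic regularizer. The matrix $S=DQ$ is symmetric positive definite, with
$$(\xi,\xi')^{\mathsf T}S(\xi,\xi')=\operatorname{Var}_x(\xi,0)+\operatorname{Var}_y(\xi',0).$$
Let $\operatorname{osc}$ denote the largest entry minus the smallest, and put $\|(p,q)\|_*=\max\{\operatorname{osc}(p,0),\operatorname{osc}(q,0)\}$. Differentiating $y(q)$ gives $\|dy\|_1\le\frac12\operatorname{osc}(dq,0)$. Also $\operatorname{osc}(U\,dy)\le2\|dy\|_1$. The same holds for the other player, so
$$\|DZ_U\|_*\le1.\tag{4}$$
The skew matrix $N=\eta S^{1/2}A_US^{1/2}$ is similar to $\eta DZ_U$. Hence its spectral norm is at most $\eta$.

**MWU.** If $\pm i\sigma_j$ are the nonzero eigenvalues of $N$, one round has determinant
$$\det(\mathrm{Id}+N)=\prod_j(1+\sigma_j^2)\ge1+\tfrac12\|N\|_F^2.\tag{5}$$

**Extra-MWU.** Evaluate $S$ and $N$ at the intermediate point $z+\eta Z_U(z)$, and put $G=S^{-1/2}DQ(z)S^{-1/2}$. The intermediate step multiplies each probability by a factor in $[e^{-2\eta},e^{2\eta}]$. Since $\operatorname{Var}_x(\xi)=\min_a\sum_ix_i(\xi_i-a)^2$, the eigenvalues of $G$ lie in that interval.

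The derivative of one round is similar to $\mathrm{Id}+N+N^2G$. Its determinant is positive because $\|N+N^2G\|<1$. For $\eta\le1/8$,
$$\begin{aligned}\|\mathrm{Id}+N+N^2G\|_F^2&=d+2\operatorname{tr}(N^2G)+\|N(\mathrm{Id}+NG)\|_F^2\\&\le d-\big[2e^{-2\eta}-(1+\eta e^{2\eta})^2\big]\|N\|_F^2\\&\le d-\tfrac15\|N\|_F^2.\end{aligned}$$
The arithmetic-geometric mean inequality for the squared singular values yields
$$0<\det(\mathrm{Id}+N+N^2G)\le\exp(-\|N\|_F^2/10).\tag{6}$$

**OMWU.** Put $g_t=\eta Z_{U_t}(z_t)$ and $\hat z_t=z_0+\sum_{s<t}g_s$. Then $z_t=\hat z_t+g_{t-1}$, with $g_{-1}=0$ and $z_P=\hat z_P$. Differentiate with respect to $z_0$. We claim that $\det D\hat z_t>0$ and $Dg_{t-1}=H_tD\hat z_t$ with $\|H_t\|_*\le1$.

This holds at $t=0$. Given it at $t$, put $E=\eta DZ_{U_t}(z_t)(\mathrm{Id}+H_t)$, so that $\|E\|_*\le1/4$ by (4). Then $D\hat z_{t+1}=(\mathrm{Id}+E)D\hat z_t$ and $H_{t+1}=E(\mathrm{Id}+E)^{-1}$, which proves the claim.

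In all three cases, $\Phi$ is a local diffeomorphism and $\Phi-\mathrm{id}$ is bounded. Thus $\Phi$ is proper, hence a covering of $\mathbb R^d$, hence a diffeomorphism. ∎

## Appendix B. Approximation Tools

Maps and fields below are smooth, and $r$ ranges over all orders. The exception is FTRL with a general regularizer. There the same arguments are read with continuous maps and fields and with $r=0$, unless smoothness is stated.

We use the standard convergence theorem for Euler's method in the following form.

**(E)** Let $X$ be smooth, and suppose that its orbits from $K$ stay in the interior of a compact set $K'$ up to time $t$. If $\|F_h-\mathrm{id}-hX\|_{K',r}=o(h)$, then $F_h^{\lfloor t/h\rfloor}$ converges in $\|\cdot\|_{K,r}$ to the time-$t$ map of $X$.

For $r=0$ this is the discrete Gronwall inequality. For higher $r$, apply it to the variational equations.

### B.1 Closed systems

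A map $F$ on an open subset of $\mathbb R^d$ is *approximable* by a collection if, for every compact $K$ in its domain and every $r$, members of the collection come arbitrarily close to $F$ in $\|\cdot\|_{K,r}$. A *closed system* $\mathcal S$ is a collection of maps from open subsets of $\mathbb R^d$ to $\mathbb R^d$ that contains the identity, is closed under composition, and contains every map approximable by it.

Let $\mathcal W$ consist of the fields $X$ on $\mathbb R^d$ such that, for every $K$ and $r$, there are $F_t\in\mathcal S$ with
$$\|F_t-\mathrm{id}-tX\|_{K,r}=o(t)\quad\text{as }t\downarrow0.$$
Put $\mathcal L=\mathcal W\cap(-\mathcal W)$.

**Lemma 2.**

1. $\mathcal W$ is a closed convex cone. If $V$ is a smooth diffeomorphism of $\mathbb R^d$ with $V,V^{-1}\in\mathcal S$, then $\mathcal W$ is invariant under $X\mapsto V^*X=(DV)^{-1}(X\circ V)$.
2. Let $\Psi_s$, $0\le s\le1$, be a piecewise smooth path of smooth embeddings of an open set, with $\Psi_0=\mathrm{id}$. If each velocity field $\partial_s\Psi_s\circ\Psi_s^{-1}$ is approximable by $\mathcal W$, then $\Psi_1\in\mathcal S$.
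3. The smooth fields in $\mathcal L$ form a Lie algebra.

*Proof.* (1) Closedness follows from the triangle inequality, and positive scaling from rescaling $t$. If $F_t$ and $G_t$ correspond to $X$ and $Y$ on a large enough compact set, then
$$F_t\circ G_t=\mathrm{id}+t(X+Y)+o(t),\qquad V^{-1}\circ F_t\circ V=\mathrm{id}+tV^*X+o(t).$$

(2) Freeze the velocity field on the intervals of a fine partition. By continuous dependence of solutions, the composition of the resulting flows approximates $\Psi_1$ on a given compact set. Each frozen field $X$ is approximable by $\mathcal W$. So on each compact subset of its domain there are $F_h\in\mathcal S$ with $F_h=\mathrm{id}+hX+o(h)$. By (E), its local flow belongs to $\mathcal S$.

(3) By (2), $\mathcal S$ contains the local flows of $\pm X$ and $\pm Y$ for smooth $X,Y\in\mathcal L$. Their commutators at time $\sqrt t$, in the two orders, equal $\mathrm{id}\pm t[X,Y]+o(t)$. ∎

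### B.2 Volume-preserving maps

Let $\mathcal V_k$ be the space of divergence-free polynomial fields that are homogeneous of degree $k$. Thus $\mathcal V_0$ consists of the constant fields, and $\mathcal V_1=\mathfrak{sl}_d$.

**Lemma 3.** A Lie algebra of fields that contains $\mathcal V_0$, $\mathcal V_1$ and a nonzero element of $\mathcal V_2$ contains every $\mathcal V_k$.

*Proof.* The space $\mathcal V_k$ is the kernel of the contraction $\mathrm{Sym}^k(\mathbb R^d)^*\otimes\mathbb R^d\to\mathrm{Sym}^{k-1}(\mathbb R^d)^*$. By Pieri's rule it is an irreducible $\mathfrak{sl}_d$-module (Fulton and Harris 1991, §15.3). So the algebra contains $\mathcal V_k$ once it contains one nonzero element of it. For $k\ge2$, the bracket $[z_1^2\partial_2,z_2^k\partial_1]$ is a nonzero element of $\mathcal V_{k+1}$. Induct on $k$. ∎

Write $z=(z_1,z')$. A *slab* is a set
$$\{z:\ z'\in(-R,R)^{d-1},\ -\alpha(z')<z_1<\beta(z')\},$$
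where $R<\infty$, and $\alpha,\beta$ are smooth and lie between two positive constants.

**Lemma 4.** Suppose that $\mathcal L$ contains every $\mathcal V_k$. Then $\mathcal L$ contains every smooth divergence-free field. Moreover, $\mathcal S$ contains every smooth embedding $V$ with $\det DV=1$ of a slab, a cube, or $\mathbb R^d$.

*Proof.* Let $X$ be divergence-free on an open set diffeomorphic to a cube. The closed form $\iota_X(dz_1\wedge\dots\wedge dz_d)$ has a primitive there. Approximating its coefficients by polynomials shows that $X$ is approximable by polynomial divergence-free fields. This proves the first claim.

For the second, exhaustion reduces the problem to a slab $\Sigma$. Translations belong to $\mathcal S$ by Lemma 2(2), so assume $V(0)=0$. For each invertible matrix $\Lambda$ with $\Lambda\Sigma\subset\Sigma$, the map $\Lambda^{-1}V\Lambda$ is an embedding of $\Sigma$ with Jacobian $1$.

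First move $\Lambda$ through the matrices $\operatorname{diag}(s,1,\dots,1)$, decreasing $s$ from $1$. Stop at a matrix $\Lambda_0$ for which $\Lambda_0\Sigma$ lies in a centered box contained in $\Sigma$. Next take $\Lambda=t\Lambda_0$ with $t\downarrow0$. This path extends smoothly to the linear map $\Lambda_0^{-1}DV(0)\Lambda_0$, which we join to the identity within $SL_d$.

We have joined $V$ to the identity through volume-preserving embeddings. Their velocity fields are divergence-free on sets diffeomorphic to a cube, so Lemma 2(2) applies. ∎

### B.3 Moving one player at a time

**Lemma 5.** The closed linear span of the translates $Z_U(\cdot+a)$, over all $U$ and $a$, contains all fields $(f(q),0)$ and $(0,g(p))$.

*Proof.* By symmetry, consider $(f(q),0)$. Take $B_U=-e_i\mathbf 1^{\mathsf T}$. As $s\to\infty$, $y(q-s\mathbf 1)$ tends to the last pure strategy, so
$$Z_U(p,q+b)-Z_U(p,q-s\mathbf 1)\longrightarrow\big((y_n(q+b)-1)e_i,\,0\big).$$
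Constant fields are among the $Z_U$. It therefore suffices to show that the translates of $y_n$ span a dense space of functions.

Otherwise, the Hahn–Banach theorem gives a nonzero compactly supported distribution $\mu$ that annihilates them. In the continuous case, $\mu$ is a measure. Since polynomials are dense, some moment $\mu_\alpha=\langle\mu,q^\alpha\rangle$ is nonzero. Let $k$ be the least order of such a moment. For a test function $\varphi$ and $s>0$,
$$0=\int\varphi(b)\langle\mu,y_n(\cdot+sb)\rangle\,db=\int y_n(su)\,\langle\mu,\varphi(u-\cdot/s)\rangle\,du.$$

The regularizer is bounded, so as $s\to\infty$, $y_n(su)$ tends almost everywhere to the indicator of the negative orthant. Multiply by $s^k$ and apply Taylor's formula and dominated convergence. This gives
$$\sum_{|\alpha|=k}\frac{\mu_\alpha}{\alpha!}\int_{u<0}\partial^\alpha\varphi(u)\,du=0.$$
Taking $\varphi=\partial_1\cdots\partial_{n-1}\psi$, we obtain $\sum_{|\alpha|=k}\mu_\alpha\partial^\alpha\psi(0)/\alpha!=0$ for every test function $\psi$. All moments of order $k$ therefore vanish, a contradiction. ∎

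The linear fields $q_j\partial_{p_i}$ and $p_i\partial_{q_j}$ generate $\mathfrak{sl}_d$, and $q_1^2\partial_{p_1}\in\mathcal V_2$. By Lemma 3, any Lie algebra containing the polynomial fields of Lemma 5 contains every $\mathcal V_k$.

### B.4 Redistributing volume change

**Lemma 6.** In the smooth case, suppose that $\mathcal L$ contains every $\mathcal V_k$. Let $\sigma=\pm1$, and suppose that $\mathcal W$ contains a field with divergence $\sigma\rho$, where $\rho$ is given by (2). Then $\mathcal W$ contains every field $X$ with $\sigma\operatorname{div}X\ge0$.

*Proof.* Let $\mathcal D$ be the set of smooth functions $f$ with
$$\sigma\Big(\int_0^{z_1}f(s,z')\,ds\Big)\partial_1\in\mathcal W.$$
It is a closed convex cone. By Lemma 4, $X\in\mathcal W$ if and only if $\sigma\operatorname{div}X\in\mathcal D$. By Lemmas 2 and 4, $\mathcal D$ is invariant under composition with diffeomorphisms of Jacobian $1$. We know that $\rho\in\mathcal D$, and we must show that $\mathcal D$ contains every nonnegative function.

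As $s\to\infty$, $e^{2s}\rho(z-s\mathbf 1)$ converges smoothly to $e^{p_1+q_1}$. A linear change of variables gives $e^{z_1}\in\mathcal D$. For any smooth $g$, compose this function with
$$z\mapsto(\epsilon z_1+g(z'),\,z_2/\epsilon,\,z_3,\dots,z_d)$$
and let $\epsilon\downarrow0$. We get $e^{g(z')}\in\mathcal D$. By closedness, $\mathcal D$ contains every nonnegative smooth function $\chi(z')$.

Next let $w(z_1)$ be smooth and bounded below by a positive constant. Composing with
$$z\mapsto\Big(\int_0^{z_1}w,\ z_2/w(z_1),\ z_3,\dots,z_d\Big)$$
gives $\chi(z_2/w(z_1),z_3,\dots,z_d)\in\mathcal D$. Convolve this function with a nonnegative test function $\varphi$ on $\mathbb R^d$. The result is a smooth limit of positive combinations of translates, so it lies in $\mathcal D$. Letting $\chi$ run through a compactly supported approximate identity yields
$$\int\varphi(z_1-s,z')\,w(s)\,ds\in\mathcal D.$$

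Now let $w$ be an approximate identity plus a positive constant tending to $0$. The limit is $\varphi$, so $\varphi\in\mathcal D$. Every nonnegative smooth function is a smooth limit of such $\varphi$. ∎

## Appendix C. Proofs

### C.1 Proof of Theorem 1

Clearly (c) implies (b).

**(b) implies (a).** Let period maps $\Phi_k$ converge to $\Psi$, and let $\mathcal B$ be an open ball with closure in $\Omega$. For $w\notin\Psi(\partial\mathcal B)$ and large $k$,
$$\deg(\Psi,\mathcal B,w)=\deg(\Phi_k,\mathcal B,w)=\mathbf 1_{\Phi_k(\mathcal B)}(w),$$
where the last equality uses Lemma 1. Hence $\Psi$ preserves orientation. By dominated convergence, $\operatorname{vol}\Phi_k(\mathcal B)\to\operatorname{vol}\Psi(\mathcal B)$. The volume inequalities of Lemma 1 thus pass to $\Psi$, and shrinking $\mathcal B$ gives (a).

**(a) implies (c).** Let $\mathcal S$ consist of the maps approximable by period maps of the games in (c). It is a closed system.

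*Step 1: divergence-free fields.* Let $(x,y)\in\mathcal O$, $a\perp x$, $b\perp y$, and $U=ab^{\mathsf T}$. Every real multiple of $U$ has the equilibrium $(x,y)$. Play $\pm tU$ for unit time, or $\pm(t/\eta)U$ for one round, adding a rest round for OMWU. The period map is $\mathrm{id}\pm tZ_U+o(t)$, so $Z_U\in\mathcal L$.

Choose $x\ne x'$ and $y\ne y'$ with all four pairs in $\mathcal O$. Since $x^\perp+x'^\perp=\mathbb R^m$ and $y^\perp+y'^\perp=\mathbb R^n$, the matrices just used span $\mathbb R^{m\times n}$. So $\mathcal L$ contains every $Z_U$, including the constant fields.

By Lemma 2, $\mathcal S$ contains the translations and $\mathcal L$ is translation invariant. Lemmas 5, 2(3) and 3 now show that $\mathcal L$ contains every $\mathcal V_k$. For FTRL, Lemma 4 finishes the proof.

*Step 2: other divergences.* For a discrete algorithm, use Example 1 with $(x^*,y^*)\in\mathcal O$. Taking $t=h^2$ in (3) gives $\gamma W\in\mathcal W$. By (2) and Lemma 6, $\mathcal W$ contains all fields of nonnegative divergence for MWU, and all fields of nonpositive divergence for Extra-MWU. For OMWU it contains both kinds. It then contains all fields, because every smooth function is a difference of positive smooth functions.

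*Step 3: factoring the target.* Let $J=\det D\Psi$, and take a bounded centered open cube $\Omega'$ with closure in $\Omega$. Choose a smooth cutoff $0\le\chi\le1$, compactly supported in $\Omega$ and equal to $1$ on $\Omega'$. Define on $\mathbb R^d$
$$\tilde J=1+\chi(J-1),\qquad H(z)=\Big(\int_0^{z_1}\tilde J(s,z')\,ds,\ z'\Big),\qquad H_s=(1-s)\,\mathrm{id}+sH.$$
Each $H_s$ is a diffeomorphism with Jacobian $1+s(\tilde J-1)>0$. Its velocity field $X_s$ satisfies
$$(\operatorname{div}X_s)\circ H_s=\frac{\tilde J-1}{1+s(\tilde J-1)}.$$
By (a) and Step 2, $X_s\in\mathcal W$, so $H\in\mathcal S$.

The set $H(\Omega')$ is a slab, and $\Psi\circ H^{-1}$ has Jacobian $1$ on it. By Lemma 4 this map belongs to $\mathcal S$. Hence so does $\Psi|_{\Omega'}$. Exhausting $\Omega$ and taking a diagonal sequence proves (c). ∎

### C.2 Proof of Theorem 2

We use two results of control theory; see Agrachev and Sachkov (2004, Ch. 8). A family of smooth fields is *bracket generating* if its Lie algebra spans every tangent space.

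- **(K)** (Krener 1974.) For a bracket generating family, the set reachable from any point by following finitely many of the fields forward in time has nonempty interior.
- **(R)** (Lobry 1974; Bonnard 1981.) On a connected manifold, let $f_1,\dots,f_k$ be bracket generating and let all fields $f_0+\sum_iu_if_i$ be complete. If every point is recurrent for $f_0$, then any point can be steered to any other by piecewise constant controls with arbitrarily small $\max_i|u_i|$.

Translate the scores so that $z^*=0$. Then $Z_{\bar U}(0)=0$. If $B_{\bar U}$ vanished, so would $v_{\bar U}$, and $\bar U$ would be constant. We may therefore decrease $\varepsilon$ so that $|U|\le1$ and $B_U$ is bounded away from $0$ whenever $|U-\bar U|\le\varepsilon$. Let $C(v)$ be a matrix, linear in $v$, with $Z_{C(v)}\equiv v$.

A *schedule* is a piecewise smooth $U(t)$ on a finite interval with $|U(t)-\bar U|\le\varepsilon$. It is a *loop* if its replicator map fixes $0$.

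**Step 1: brackets on jets.** Let $\mathfrak g$ be the Lie algebra generated by the $Z_U$. It contains the constant fields, hence all derivatives of each $Z_U$. If a compactly supported vector distribution $\mu$ annihilates $\mathfrak g$, the real-analytic function $a\mapsto\langle\mu,Z_U(\cdot+a)\rangle$ has zero Taylor series and so vanishes. By Hahn–Banach, the closure of $\mathfrak g$ contains all translates of the $Z_U$. By Lemmas 5 and 3, it contains every $\mathcal V_k$. Since jet spaces are finite-dimensional, $\mathfrak g$ itself realizes every $2$-jet of a divergence-free field at every point.

Let $\mathcal B$ be an open ball around $0$ on which $|C(Z_{\bar U}(a))|<\varepsilon/2$. The $2$-jets at $0$ of maps with Jacobian $1$ and value in $\mathcal B$ have the form
$$a+M(z+X(z)),\qquad(a,M,X)\in\mathcal B\times SL_d\times\mathcal V_2.$$
A divergence-free field lifts to this manifold by composing jets with its flow, and lifting respects brackets. The lift at $(a,M,X)$ depends injectively on the $2$-jet of the field at $a$. Counting dimensions, the lifts of the $Z_U$ are bracket generating. The same holds on the manifold $\mathcal B\times SL_d$ of $1$-jets.

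**Step 2: loops.** On $\mathcal B\times SL_d$, put
$$f_0(a,M)=(0,\,DZ_{\bar U}(a)M).$$
Every point is recurrent, since $DZ_{\bar U}(a)$ is similar to a skew matrix. Let $0\le\chi\le1$ be smooth and positive exactly on $\mathcal B$. Let $f_{ij}$ be $\chi(a)$ times the lift of $Z_{e_ie_j^{\mathsf T}}$. These fields satisfy the hypotheses of (R).

A controlled trajectory $(a(t),M(t))$ is the evolution of a $1$-jet under the payoff matrices
$$U(t)=\bar U-C\big(Z_{\bar U}(a(t))\big)+\chi(a(t))\sum_{ij}u_{ij}(t)\,e_ie_j^{\mathsf T},$$
regarded as a fixed function of time. For $|u_{ij}|\le\varepsilon/2$, this is a schedule. Thus schedules connect any two points of $\mathcal B\times SL_d$. In particular, every $M\in SL_d$ is the derivative at $0$ of a loop.

The fields $Z_U$ with $|U-\bar U|\le\varepsilon$ generate $\mathfrak g$. By (K), there are two schedules whose maps have the same $1$-jet in $\mathcal B\times SL_d$ and different $2$-jets. Follow both by one schedule that takes this $1$-jet to $(0,\mathrm{Id})$. The resulting $2$-jets still differ. So at least one of the two loops has a map
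$$\Phi^\circ(z)=z+X(z)+O(|z|^3),\qquad0\ne X\in\mathcal V_2.\tag{7}$$

**Step 3: a generation criterion.** We claim that a closed system containing the translations, $SL_d$ and the forward local flow of $X$ contains every target with Jacobian $1$.

Let $\bar X$ be the Haar average of $V^*X$ over $V\in SO(d)$. It is an even map that commutes with rotations. It is also odd. For $d=2$, this holds because $-\mathrm{Id}$ is a rotation. For $d\ge3$, the stabilizer of $z$ forces $\bar X(z)$ to be parallel to $z$, and some rotation sends $z$ to $-z$. Hence $\bar X=0$.

Consequently, a linear functional that is nonnegative on all the $V^*X$ vanishes on all of them. By separation, $-X$ lies in the closed convex cone they generate. Thus $X\in\mathcal L$. Since $\mathcal V_0,\mathcal V_1\subset\mathcal L$, Lemmas 3 and 4 prove the claim.

**Step 4: replicator dynamics.** Write $\Phi^{[\lambda]}(z)=\lambda^{-1}\Phi(\lambda z)$. Let $\mathcal S$ consist of the maps $F$ such that, for all $K$ and $r$,
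$$\inf_\Phi\|\Phi^{[\lambda]}-F\|_{K,r}\to0\quad\text{as }\lambda\downarrow0,$$
where $\Phi$ ranges over the maps of schedules. Concatenation and the triangle inequality show that $\mathcal S$ is a closed system.

The loops of Step 2 give $SL_d\subset\mathcal S$. Playing $\bar U+C(v)$, with $v$ small, for time $\lambda t$ gives the translation by $tv$ in the limit. By (7), $(\Phi^\circ)^{[\lambda]}=\mathrm{id}+\lambda X+O(\lambda^2)$, so (E) puts the forward local flow of $X$ in $\mathcal S$. Step 3 proves the theorem in this case.

**Step 5: discretizing a loop.** Given a loop with map $\Phi$, run MWU or Extra-MWU on the matrices $U(j\eta)$. Both are first-order schemes for the replicator equation. The resulting map is therefore $\Phi+O(\eta)$ in every norm $\|\cdot\|_{K,r}$. It sends $0$ to a point $a_\eta$ with $|a_\eta|\le c\eta$ for a constant $c$.

Choose $v_0>0$ so that $|C(v)|\le\varepsilon$ for $|v|\le v_0$, and a positive integer $\ell\ge2c/v_0$. Append $\ell$ rounds of $\bar U+C(v)$. The image of $0$ becomes
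$$b(v)=a_\eta+\ell\eta v+O(\eta^2).$$
For small $\eta$, the map $v\mapsto v-b(v)/(\ell\eta)$ sends the ball $|v|\le v_0$ into itself. Brouwer's theorem gives a $v$ with $b(v)=0$. We obtain a period map $\Phi_\eta=\Phi+O(\eta)$ with $\Phi_\eta(0)=0$.

For the loop (7), write $D\Phi^\circ_\eta(0)=\mathrm{Id}+\eta L_\eta$, with $L_\eta$ bounded. The number of rounds is of order $1/\eta$. Along the orbit of $0$, each has $\|N\|_F\ge c'\eta$ for a constant $c'>0$. By (5) and (6), every limit point $L$ of $L_\eta$ has positive trace for MWU and negative trace for Extra-MWU.

**Step 6: the discrete algorithms.** It suffices to show that every sequence $\eta_k\to0$ has a subsequence along which the conclusion eventually holds. Pass to a subsequence with $L_{\eta_k}\to L$. For $\theta>0$, put $\lambda_k=\eta_k/\theta$ and
$$e_\theta(F;K,r)=\limsup_{k\to\infty}\ \inf_\Phi\|\Phi^{[\lambda_k]}-F\|_{K,r}.$$
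Here $\Phi$ ranges over the period maps, at step size $\eta_k$, of games within $\varepsilon$ of $\bar U$. Let $\mathcal S_\theta$ consist of the maps with $e_\theta=0$ for all $K,r$. Let $\mathcal S$ consist of those with $e_\theta\to0$ as $\theta\downarrow0$, for all $K,r$. These are closed systems, as in Step 4.

By Step 5, $SL_d\subset\mathcal S_\theta$. One round of $\bar U+C(v)$ gives the translation by $\theta v$ in the limit, so $\mathcal S_\theta$ contains all translations. Furthermore,
$$(\Phi^\circ_{\eta_k})^{[\lambda_k]}=\mathrm{id}+\lambda_k(X+\theta L)+o(\lambda_k).$$
By (E), $\mathcal S_\theta$ contains the forward local flow of $X+\theta L$. Letting $\theta\downarrow0$ shows that $\mathcal S$ contains that of $X$. By Step 3, $\mathcal S$ contains every target with Jacobian $1$.

Finally, work in the cone of $\mathcal S_\theta$. Subtract the traceless part of $\theta L$ from $X+\theta L$ and average over $SO(d)$. Since $\bar X=0$, the field $z\mapsto(\operatorname{tr}L)z$ lies in this cone. By the sign of $\operatorname{tr}L$, its forward flow consists of the dilations $z\mapsto J^{1/d}z$ with $J\in I$. They belong to every $\mathcal S_\theta$, hence to $\mathcal S$.

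A target with constant Jacobian $J$ is the composition of this dilation and a target with Jacobian $1$. So $\Psi\in\mathcal S$. Choose $\theta$ with $e_\theta(\Psi;K,r)<\delta$ and take $k$ large. ∎

### C.3 Proof of Corollary 1

We exhibit targets with constant Jacobian $b\in(0,1)$. Both theorems then give period maps that, after rescaling in Theorem 2, are $C^1$-close to them on any chosen compact set. Attracting hyperbolic cycles, horseshoes and hyperbolic attractors persist under such perturbations (Katok and Hasselblatt 1995, §18.2). Period maps depend continuously on the payoff matrices in $C^1$ on compact sets, which gives the last assertion.

For $d=2$, take the Hénon map $\Psi(u,w)=(w,a-w^2-bu)$. Choose $a$ so that $w\mapsto a-w^2$ has a superattracting cycle of minimal period $k$. It continues to an attracting cycle of $\Psi$ for small $b>0$. For fixed $b$ and large $a$, the map $\Psi$ has a hyperbolic horseshoe (Devaney and Nitecki 1979).

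For $d\ge3$, let $f$ be a smooth orientation-preserving diffeomorphism of $\mathbb R^2$ with a Plykin attractor $\Lambda$ (Katok and Hasselblatt 1995, §17.2). Put
$$\Psi(u,w)=\Big(f(u),\ \big(b/\det Df(u)\big)^{1/(d-2)}w\Big),\qquad(u,w)\in\mathbb R^2\times\mathbb R^{d-2}.$$
This is a diffeomorphism with Jacobian $b$. For small $b$ it contracts $w$ uniformly near $\Lambda$, so $\Lambda\times\{0\}$ is a nontrivial transitive hyperbolic attractor. For its continuation, almost every orbit in the basin equidistributes with respect to a nonatomic invariant measure (Ruelle 1976). Such an orbit does not converge to a periodic orbit. ∎
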